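# A short proof of asymptotic normality for robust scale function estimators with data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boente, Ruiz and Zamar (2012) state that a local M-estimator of the scale function keeps its normal limit when a deterministic bandwidth $h_n$ is replaced by any $\hat h_n$ with $\hat h_n/h_n\to1$ in probability. We give a short, self-contained proof for their smooth kernels and bounded smooth scores. The random bandwidth is removed by the fundamental theorem of calculus and Markov's inequality, without weak convergence of processes or previous results for fixed bandwidths. The printed statement needs amendments, as we show by counterexamples: Riemann sums over the design must converge, the bias conditions must be strengthened, and ties must be restricted if the kernel changes sign. We also correct a term in the variance. Under the conditions on the design and on ties, the proof gives a bias condition that is necessary and sufficient.

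*Keywords:* Data-driven bandwidth; Heteroscedasticity; Local M-estimators; Robust estimation.

## 1. Introduction

Suppose that the responses follow the model

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n,\tag{1}$$

with a nonrandom design $0\le x_1\le\dots\le x_n\le1$, independent errors $U_i$ having a common law $G$, and unknown functions $g$ and $\sigma>0$ on $[0,1]$. The object of interest is $\sigma$.

Differencing adjacent responses almost eliminates $g$. Rice (1984) used this to estimate a constant variance, and Brown and Levine (2007), among others, studied local versions. Squared differences are vulnerable to outliers, which led Ghement et al. (2008) to M-estimators of a constant scale and Boente et al. (2010) to their local counterparts. Boente et al. (2012), henceforth BRZ, let the data choose the bandwidth. Their main result, Theorem 5.2, says that the normal limit is unchanged if $\hat h_n/h_n\to1$ in probability, however slowly.

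The usual approach to such results regards the estimator with bandwidth $\tau h_n$ as a process in $\tau$ and proves a functional central limit theorem. See Krieger and Pickands (1981) and Abramson (1982) for densities, and Boente and Fraiman (1995) and Ziegler (2004) for regression. Martins-Filho and Saraiva (2012) established the equivalence in probability of local polynomial estimators with random and deterministic bandwidths. BRZ follow the functional approach. They linearize the estimating equation, control two derivative terms, and prove convergence to a Gaussian process through finite-dimensional distributions and tightness. Several of these steps rely on the fixed-bandwidth theorems of Boente et al. (2010).

This note gives a more elementary proof. We evaluate the estimating equation at one deterministic scale, which gives the distribution function of the estimator directly. The centered part of that equation is a smooth function $W_n(\tau)$ whose derivative has bounded variance. Hence

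$$E\sup_{|\tau-1|\le\delta}|W_n(\tau)-W_n(1)|\le\int_{1-\delta}^{1+\delta}E|W_n'(\tau)|\,d\tau=O(\delta),$$

and only a scalar central limit theorem for $W_n(1)$ remains.

The tools are classical. The inversion of a monotone estimating equation is taken from Huber (1964). The displayed bound is a one-dimensional Sobolev inequality, used in a similar way by Gallagher (1967). The scalar limit is obtained by Bernstein's blocking method, as in Hoeffding and Robbins (1948).

Taken literally, the theorem of BRZ is false. We prove it with amended hypotheses and a corrected variance, and we justify each strengthening by a counterexample. Section 2 recalls the estimators. Section 3 states the results and compares them with the printed version. The examples are in Section 4, some final comments in Section 5, and the proofs in the Appendix.

## 2. The estimators

Fix $x\in(0,1)$, $a>0$ and $b\in(0,1)$. The score $\chi$ is continuous, even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$. Put

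$$D_i=\frac{Y_{i+1}-Y_i}{a},\qquad \Delta_i=\frac{\sigma(x)(U_{i+1}-U_i)}{a},\qquad w_{n,i}(x,h)=\frac1{nh}L\Big(\frac{x-x_i}{h}\Big),$$

where $L$ is a kernel. Sums over $i$ run from $1$ to $n-1$. The local M-estimator is

$$\hat\sigma_n(x,h)=\inf\Big\{s>0:\ \sum_i w_{n,i}(x,h)\,\chi(D_i/s)\le b\Big\}.$$

Let $\lambda(s)=E\chi(\Delta_1/s)$. The target is Huber's scale functional $S$, written $S(G_x)$ in BRZ. It is the solution of $\lambda(S)=b$, which is understood to exist and be unique.

## 3. Asymptotic behavior with a random bandwidth

Write $r_n=(nh_n)^{1/2}$ and $L_1(u)=uL'(u)$. Superscripts $\pm$ denote positive and negative parts. We retain the labels of BRZ, whose Lipschitz condition C2 on $\chi$ will not be needed.

- **C1.** $L$ is continuously differentiable, $\int L=1$, and $|L(u)|+|L_1(u)|=O(u^{-2})$ as $|u|\to\infty$.
- **C3.** $\max_i(x_{i+1}-x_i)=O(1/n)$.
- **C4.** $\hat h_n/h_n\to1$ in probability, where $h_n$ is deterministic, $h_n\to0$ and $nh_n\to\infty$.
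- **C5.** For $f=L,\ |L|,\ L^2,\ |L_1|$, we have $(nh)^{-1}\sum_i f((x-x_i)/h)\to\int f$ uniformly in $h\in[h_n/2,2h_n]$.
- **C6.** $P(U_1=U_2)\int L^+<1-b$.

**Remark 3.1.** C1 is slightly weaker than the kernel condition used in both proofs of BRZ. Conditions C5 and C6 are additions. The limits in C5 are used by BRZ but do not follow from C3. They hold, for instance, when $x_i=i/(n+1)$. Condition C6 is automatic if $G$ is continuous. It is also automatic if $L\ge0$, because $P(U_1\ne U_2)=\lambda(0+)>b$.

**Theorem 3.1.** *Assume C1 and C3–C6, and let $g$ and $\sigma$ be continuous at $x$. Then $\hat\sigma_n(x,\hat h_n)\to S$ in probability. The convergence is almost sure if $\hat h_n/h_n\to1$ almost surely and $nh_n/\log n\to\infty$.*

For the limit law, consider the following conditions.

- **N1.** $g$ and $\sigma$ are Lipschitz on $[0,1]$.
- **N2.** (i) $\chi$ is twice continuously differentiable, and $\chi_1(u)=u\chi'(u)$ and $\chi_2(u)=u^2\chi''(u)$ are bounded. (ii) $\nu(y,z)=E|\chi'(yU_1+zU_2)U_2|$ is bounded on compact subsets of $\{yz\ne0\}$.
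- **N3.** Let $d_i=\sigma(x_i)-\sigma(x)$. For every deterministic $\tau_n\to1$, the weights $w_i=w_{n,i}(x,\tau_nh_n)$ satisfy

$$\text{(i) } r_n\sum_i w_id_i\to\beta_1,\qquad\text{(ii) } r_n\sum_i|w_i|d_i^2\to0,\qquad\text{(iii) } r_n\Big(\sum_iw_i-1\Big)\to0.$$

**Remark 3.2.** BRZ ask only that $\nu$ be finite. They state N3 for $\tau_n=1$, without (iii) and without the absolute value in (ii). Our N2(ii) still allows errors without a mean. For Cauchy errors and the score of Beaton and Tukey (1974), conditioning on $U_2$ bounds $\nu$, locally uniformly, by a multiple of $E[|U_2|/(1+U_2^2)]$.

Define

$$v_1=\operatorname{var}\chi(\Delta_1/S)+2\operatorname{cov}\big(\chi(\Delta_1/S),\chi(\Delta_2/S)\big),\qquad v_2=S^{-1}E\chi_1(\Delta_1/S),$$

and $v=v_1/v_2^2$, which presupposes $v_2>0$. With $\mu_i(s)=E\chi(D_i/s)$, the normalized bias of the estimating equation is the nonrandom function

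$$B_n(\tau)=r_n\Big(\sum_iw_{n,i}(x,\tau h_n)\,\mu_i(S)-b\Big).$$

**Theorem 3.2.** *Assume C1, C3–C6, N1, N2(i) and $v_2>0$.*

*(a) If N2(ii) and N3 hold, then*

$$(nh_n)^{1/2}\big[\hat\sigma_n(x,\hat h_n)-S\big]\xrightarrow{\ D\ }N\Big(m,\ v\int L^2\Big)\tag{2}$$

*with $m=S\beta_1/\sigma(x)$.*

*(b) More generally, let $m\in\mathbb R$ and fix the sequence $h_n$. Then (2) holds for every $\hat h_n$ satisfying C4 if and only if*

$$B_n(\tau_n)\to v_2m\quad\text{for every deterministic sequence }\tau_n\to1.\tag{3}$$

**Remark 3.3.** Part (a) is the amended Theorem 5.2 of BRZ. Part (b) shows that strengthening N2(ii) and N3 loses nothing: under the remaining assumptions, it covers every case in which the conclusion holds for all admissible selectors. The proof in BRZ asserts a stronger form of (3), namely uniform convergence of the bias on a fixed neighborhood of $\tau=1$.

In the printed formula for $v_1$, the covariance carries an extra factor $\int L^2$ and pairs $U_2-U_1$ with $U_4-U_3$, so that it would vanish. We regard this as a misprint. The correct term is derived in Step 3 of the proof.

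## 4. Examples

The proofs do not depend on this section. Let

$$\phi(y)=E\chi\big(y(U_2-U_1)/(aS)\big),\qquad y>0.$$

Suppose that $x_i=i/(n+1)$, that $L$ is smooth, even and compactly supported, and that N1 and N2 hold. Riemann sums then have error $O(r_n^{-2})$, so N3(iii) holds, and (A.8) below gives

$$B_n(\tau)=r_n\int L(u)\big[\phi(\sigma(x-\tau h_nu))-b\big]\,du+o(1)\tag{4}$$

uniformly on $[1/2,2]$. If $\sigma$ is twice continuously differentiable and $r_nh_n^2\to\gamma$, then (3) holds with $m=\gamma\,(\phi\circ\sigma)''(x)\int u^2L/(2v_2)$. This includes the case $\gamma\sigma'(x)\ne0$, which N3(ii) excludes.

Each example below satisfies the hypotheses printed in BRZ, with $\beta_1=0$, but violates (2). Unless stated otherwise, the design and kernel are as above, $L\ge0$, $x=1/2$, $g=0$, $\sigma=1$, $\hat h_n=h_n=n^{-1/3}$, the errors are normal, and $\chi(u)=1-(1-u^2/c^2)_+^3$ is the Beaton–Tukey score. By (A.7), $|B_n(\tau_n)|\to\infty$ rules out any limit law at the bandwidth $\tau_nh_n$.

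**Example 4.1 (C5 and N3(iii)).** Let the spacing in a neighborhood of $x$ be $1/(n\kappa_n)$, with gaps $O(1/n)$ elsewhere. If $\kappa_n=2$, the weighted sum defining the estimator tends to $2\lambda(s)$, and the estimator is inconsistent. If $\kappa_n=1+r_n^{-1/2}$, then C5 holds but $B_n(1)\sim b\,r_n^{1/2}$.

**Example 4.2 (N3 for all $\tau_n\to1$).** Let $\sigma(x+y)=1+|y|\sin\log|y|$. For some constants $\rho$ and $\theta$,

$$\int L(u)[\sigma(x-hu)-1]\,du=\rho h\sin(\theta+\log h),$$

and $\rho\ne0$ if $L$ is concentrated near $\pm1$. Choose $h_n\asymp n^{-1/4}$ among the zeros of the right side. The printed N3 holds. However, for $\tau_n=1+1/\log n$, formula (4) gives $|B_n(\tau_n)|\asymp n^{1/8}/\log n$.

**Example 4.3 (the absolute value in N3(ii)).** Take $\sigma(x+y)=1+y$, $h_n=n^{-1/10}$, and a signed kernel with $\int u^2L=0\ne\int u^4L$. The function $y\mapsto E\chi(y\Delta_1)$ is smooth, bounded and nonconstant on $(0,\infty)$, so it is not a polynomial. Hence $\phi^{(4)}(1)\ne0$ for a suitable $b$. Then (4) gives $|B_n(1)|\asymp r_nh_n^4=n^{1/20}$.

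**Example 4.4 (local boundedness in N2(ii)).** Take $\sigma(x+y)=1+y$ and $P(U_1=2^{2^k})=2^{-k}$ for $k\ge1$, with $b$ chosen so that $v_2>0$. Each $\nu(y,z)$ with $yz\ne0$ is a finite sum, since $\chi'$ has compact support and $\chi'(0)=0$. The event $U_i\ne U_{i+1}$ contributes $O(1/n)$ to $\mu_i(S)-\phi(\sigma(x_i))$. Ties contribute

$$\sum_k4^{-k}\chi\Big(\frac{2^{2^k}}{(n+1)aS}\Big),$$

which is at least a positive multiple of $(\log n)^{-2}$. Thus $B_n(1)\to\infty$.

**Example 4.5 (C6).** Let $U_i=\pm1$ with equal probabilities, and let $b=1/4$. Take $L$ supported on $[-2,2]$, nonnegative on $[-1,1]$ and nonpositive elsewhere, with $\int L^+=2$. Choose $n_k$ with $h_{n_{k+1}}/h_{n_k}\to0$, and let $g'$ be the indicator of $\bigcup_k\{y:h_{n_k}<|y-x|<2h_{n_k}\}$. Along $n_k$,

$$\sum_iw_{n,i}(x,h_n)\,1\{D_i\ne0\}\to\tfrac12\int L^+-\int L^-=0$$

in probability. The left side is the limit, as $s\downarrow0$, of the sum defining the estimator. Hence $\hat\sigma_{n_k}(x,h_{n_k})=0$ with probability tending to one.

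## 5. Concluding remarks

The random bandwidth is handled by one variance bound, applied to the derivative of the weights. The limiting Gaussian process, the Cramér–Wold device and the tightness criterion are no longer needed. For nonnegative kernels, the proof also dispenses with consistency and with any expansion at a random scale. It requires no fixed-bandwidth theorem, and contains one as the case $\hat h_n=h_n$.

As in BRZ, C4 is an assumption. Verifying it for a particular cross-validation rule is a separate problem.

## Appendix

We use two classical facts about finite sums of independent centered variables $X_j$ with $|X_j|\le c_j$.

- *Lindeberg's theorem.* In a triangular array with $\max_jc_j\to0$ and $\operatorname{var}\sum_jX_j\to V$, the sum converges in law to $N(0,V)$.
- *Hoeffding's (1963) inequality.* $P(|\sum_jX_j|>\epsilon)\le2\exp\{-\epsilon^2/(2\sum_jc_j^2)\}$.

Throughout, $n$ is large and $K$ denotes constants independent of $n$, $i$ and $\tau\in[1/2,2]$. By C4 we may truncate $\hat\tau=\hat h_n/h_n$ to $[1/2,2]$. Write

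$$u_i=\frac{x-x_i}{h_n},\qquad w_i(\tau)=\frac{L(u_i/\tau)}{r_n^2\,\tau},\qquad F_n(s)=\sum_iw_i(\hat\tau)\chi(D_i/s),\qquad\hat\sigma=\hat\sigma_n(x,\hat h_n).$$

Since $w_i'(\tau)=-(r_n\tau)^{-2}(L+L_1)(u_i/\tau)$, conditions C1 and C5 give

$$\max_i\big(|w_i(\tau)|+|w_i'(\tau)|\big)\le K/r_n^2,\qquad\sum_i\big(|w_i(\tau)|+|w_i'(\tau)|\big)\le K.\tag{A.1}$$

Call $i$ *near* if $|x_i-x|\le h_n^{1/3}$. By C1, every other index has $|w_i(\tau)|\le Kh_n^{1/3}/n$. Therefore, if a bounded array $c_{n,i}$ tends to $c$ uniformly over near indices, then

$$\sup_\tau\sum_i|w_i(\tau)|\,|c_{n,i}-c|\to0.\tag{A.2}$$

Along any sequence of near indices, $(D_i,D_{i+1})$ converges in law to $(\Delta_1,\Delta_2)$, by C3 and the continuity of $g$ and $\sigma$ at $x$. So (A.2) applies to expectations of bounded continuous functions of this pair. The same is true after dividing the pair by deterministic scales tending to $S$.

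**Proof of Theorem 3.1.** All limits are in probability, or almost sure under the additional hypotheses. For bounded continuous $f$,

$$\sum_iw_i^\pm(\hat\tau)f(D_i)\to Ef(\Delta_1)\int L^\pm.\tag{A.3}$$

Indeed, by (A.1), replacing $\hat\tau$ with $1$ changes the sum by at most $K|\hat\tau-1|$. The mean of the new sum converges by (A.2) and C5. Hoeffding's inequality, applied separately to odd and even $i$, bounds the probability of a deviation larger than $\epsilon$ by $4\exp(-\epsilon^2r_n^2/K)$. This tends to zero, and is summable if $r_n^2/\log n\to\infty$.

By (A.3), $F_n$ is the difference of two monotone functions that converge pointwise to continuous limits. Hence $F_n\to\lambda$ uniformly on compact subsets of $(0,\infty)$. Also,

$$\inf_{s\le s_0}F_n(s)\ge\sum_iw_i^+(\hat\tau)\chi(D_i/s_0)-\sum_iw_i^-(\hat\tau)\to\lambda(s_0)\int L^+-\int L^-.$$

As $s_0\downarrow0$, the limit tends to $1-P(U_1=U_2)\int L^+$, which exceeds $b$ by C6. Consequently, for each $\epsilon\in(0,S)$,

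$$\inf_{s\le S-\epsilon}F_n(s)>b>F_n(S+\epsilon)\tag{A.4}$$

with probability tending to one, or eventually almost surely. On this event $|\hat\sigma-S|\le\epsilon$. ∎

**Proof of Theorem 3.2.** Fix $t\in\mathbb R$ and put $s_n=S+t/r_n$.

*Step 1: inversion.* If $L\ge0$, then $F_n$ is continuous and nonincreasing, so

$$r_n(\hat\sigma-S)\le t\iff F_n(s_n)\le b.\tag{A.5}$$

If $L$ changes sign, (A.5) still holds with probability tending to one. Indeed, $F_n'(S)\to-v_2$ in probability by (A.3), while $|F_n''|\le K$ near $S$ by (A.1) and N2(i). So for a small fixed $\epsilon$, with probability tending to one, $F_n$ decreases on $[S-\epsilon,S+\epsilon]$ and (A.4) holds. These two properties imply (A.5).

*Step 2: removing the random bandwidth.* Let

$$Z_i=\chi(D_i/s_n)-\mu_i(s_n),\qquad W_n(\tau)=r_n\sum_iw_i(\tau)Z_i.$$

Then

$$r_n[F_n(s_n)-b]=W_n(\hat\tau)+B_n(\hat\tau)+\sum_iw_i(\hat\tau)\,r_n[\mu_i(s_n)-\mu_i(S)].$$

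We have $\mu_i'(s)=-s^{-1}E\chi_1(D_i/s)$. By the mean value theorem, the numbers $r_n[\mu_i(s_n)-\mu_i(S)]$ are bounded and tend to $-tv_2$ uniformly over near indices. The last sum therefore tends to $-tv_2$, by (A.2) and C5.

Each $Z_i$ is centered, bounded by $1$, and a function of $(U_i,U_{i+1})$. Hence $EW_n'(\tau)^2\le3r_n^2\sum_iw_i'(\tau)^2\le K$ by (A.1). For $\delta\le1/2$, on the event $|\hat\tau-1|\le\delta$,

$$|W_n(\hat\tau)-W_n(1)|\le\int_{1-\delta}^{1+\delta}|W_n'(\tau)|\,d\tau.$$

The right side does not involve $\hat\tau$ and has mean at most $K\delta$. Markov's inequality gives

$$P\big(|W_n(\hat\tau)-W_n(1)|>\epsilon\big)\le P(|\hat\tau-1|>\delta)+K\delta/\epsilon.$$

Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$r_n[F_n(s_n)-b]=W_n(1)+B_n(\hat\tau)-tv_2+o_P(1).\tag{A.6}$$

*Step 3: a scalar limit.* The variance of $W_n(1)$ is

$$\sum_iw_i(1)L(u_i)\operatorname{var}Z_i+2\sum_{i\le n-2}w_i(1)L(u_{i+1})\operatorname{cov}(Z_i,Z_{i+1}).$$

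The kernel is uniformly continuous and $|u_{i+1}-u_i|\le K/r_n^2$, so replacing $L(u_{i+1})$ with $L(u_i)$ costs $o(1)$. By (A.2), so does replacing the variances and covariances with their limits. Since $\sum_iw_i(1)L(u_i)\to\int L^2$ by C5, the variance tends to $v_1\int L^2$.

The summands $X_i=r_nw_i(1)Z_i$ satisfy $|X_i|\le K/r_n$ and $\sum_iEX_i^2\le K$. Let $k=\lceil r_n^{1/2}\rceil$. Some residue class modulo $k$ contributes at most $K/k$ to the last sum. Its terms are independent, so deleting them changes $W_n(1)$ by $o(1)$ in mean square. The remaining terms form independent blocks, each bounded by $Kk/r_n\to0$. By Lindeberg's theorem, $W_n(1)$ converges in law to $N(0,v_1\int L^2)$. Together with (A.5) and (A.6), this gives

$$P\big(r_n(\hat\sigma-S)\le t\big)=P\big(T_n+B_n(\hat\tau)\le tv_2\big)+o(1),\qquad T_n\xrightarrow{\ D\ }N\Big(0,\,v_1\int L^2\Big).\tag{A.7}$$

Now assume (3), and choose $\delta_n\to0$ with $P(|\hat\tau-1|>\delta_n)\to0$. By (3), $\sup_{|\tau-1|\le\delta_n}|B_n(\tau)-v_2m|\to0$. Thus $B_n(\hat\tau)\to v_2m$ in probability, and (A.7) yields (2). This proves sufficiency in (b).

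*Step 4: the bias in (a).* With $\sigma_i=\sigma(x_i)$,

$$\mu_i(S)=E\chi\Big(\frac{g(x_{i+1})-g(x_i)+\sigma_{i+1}U_2-\sigma_iU_1}{aS}\Big).$$

By N2(i), $\chi'$ is bounded, so deleting the increment of $g$ costs $O(1/n)$ by N1 and C3. Replacing $\sigma_{i+1}$ with $\sigma_i$ then costs at most

$$\frac1{aS}\Big|\int_{\sigma_i}^{\sigma_{i+1}}\nu\Big(-\frac{\sigma_i}{aS},\frac y{aS}\Big)dy\Big|=O(1/n)$$

by N2(ii), since the range of $\sigma$ is a compact subset of $(0,\infty)$. Thus, uniformly in $i$,

$$\mu_i(S)=\phi(\sigma_i)+O(1/n),\qquad\phi(y)=E\chi\big(y(U_2-U_1)/(aS)\big).\tag{A.8}$$

We have $\phi(\sigma(x))=b$, $\phi'(\sigma(x))=Sv_2/\sigma(x)$ and $|\phi''(y)|\le\|\chi_2\|_\infty/y^2$. With $w_i=w_i(\tau_n)$, Taylor's formula gives

$$B_n(\tau_n)=b\,r_n\Big(\sum_iw_i-1\Big)+\frac{Sv_2}{\sigma(x)}\,r_n\sum_iw_id_i+O\Big(r_n\sum_i|w_i|d_i^2+\frac{r_n}n\Big).$$

By N3, condition (3) holds with $m=S\beta_1/\sigma(x)$. This proves (a).

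*Necessity in (b).* First, $v_1>0$. Its covariance term is nonnegative, because $\chi(\Delta_1/S)$ and $\chi(\Delta_2/S)$ are independent and identically distributed given $U_2$. Its variance term is positive, because $\chi(\Delta_1/S)$ has mean $b>0$ and has $0$ in its support.

Now take $\hat h_n=\tau_nh_n$ and $t=m$ in (A.7). If (2) holds, then $P(T_n\le v_2m-B_n(\tau_n))\to1/2$. The limit law of $T_n$ is a nondegenerate centered normal, so $B_n(\tau_n)\to v_2m$. ∎
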